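\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{corr}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Linearized stability of nonautonomous stochastic differential equations with irreducible time-changed Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Lipschitz stochastic differential equations in $\R^d$ with one drift in natural time, and with a second drift and a Brownian noise that run on the inverse of an independent $\beta$-stable subordinator. The linear part $A(t)$ of the natural drift is an arbitrary bounded continuous matrix function, and the nonlinear terms are uniformly $O(|x|^{1+\gamma})$. Suppose that the linear part of the noise is uniformly continuous and uniformly irreducible. We prove that the linearized equation has a nonrandom Lyapunov exponent $\Lambda_\beta(A)$, which depends only on $A$ and $\beta$, and that the nonlinear equation is exponentially stable in probability if and only if $\Lambda_\beta(A)<0$. No Lyapunov regularity is assumed, so there is no Perron effect for exponential stability. The exponent lies between Izobov's exponential exponent and Vinograd's central exponent, and can differ from both. Exponential stability of $\dot x=A(t)x$ with a nonuniformity factor $\exp(o(t/\log\log t))$ survives all Lipschitz time-changed terms that vanish at the origin, and this order is sharp. A planar example with Lyapunov regular drift is stable for small $\beta$ and unstable for $\beta$ near one.
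\end{abstract}

\end{frontmatter}

\section{Introduction}

A system that alternates between activity and heavy-tailed periods of rest can be described with the inverse $E_t$ of a $\beta$-stable subordinator. Kobayashi~\cite{Kob} developed a calculus for stochastic differential equations (SDEs) that involve both this clock and natural time,
\begin{equation}\label{sde}
\dd X(t)=\rho(t,E_t,X(t))\,\dd t+f(t,E_t,X(t))\,\dd E_t+\sum_{k=1}^m g_k(t,E_t,X(t))\,\dd B^k_{E_t},\qquad X(0)=x_0 .
\end{equation}
Their stability theory was started by Wu~\cite{Wu1}, who gave sufficient conditions in dimension one through a Lyapunov function $V$ and two inequalities $L_1V\le0$ and $L_2V\le0$, one for each clock. In~\cite{Wu2}, a constant Hurwitz drift in $\R^d$ is shown to remain stable under integrable perturbations on the clock $E_t$. Nane and Ni~\cite{NN1,NN2} added L\'evy noise to the scalar equation. They also showed that a strict inequality for $L_1V$ can compensate for the wrong sign of $L_2V$, because $E_t/t\to0$.

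These results suggest that stability is decided by the natural drift. They do not give a criterion that is both necessary and sufficient. The usual route to such a criterion is the linearized equation
\begin{equation}\label{lin}
\dd X(t)=A(t)X(t)\,\dd t+F(t,E_t)X(t)\,\dd E_t+\sum_{k=1}^m G_k(t,E_t)X(t)\,\dd B^k_{E_t}.
\end{equation}
However, the coefficients depend on time, and then linearization fails already for ordinary differential equations. Perron~\cite{Per} found a bounded system $\dot x=A(t)x$ with negative Lyapunov exponents that a quadratic term makes unstable; see also~\cite{LK}. Lyapunov's theorem excludes this effect by assuming that $A$ is regular. For general $A$, perturbations of higher order are controlled by Izobov's exponential exponent $\nabla(A)$~\cite{Izo}. Small linear perturbations are controlled by Vinograd's central exponent $\Omega(A)$~\cite{Vin}, which Millionshchikov~\cite{Mil1} showed to be attainable. For ordinary It\^o equations, exponentially small perturbations can still change the sign of an exponent~\cite{CLZ}, whereas nondegenerate noise makes the Lyapunov and central exponents coincide~\cite{CQ}; see also~\cite{Mil2,Cong}. The last result does not apply to~\eqref{lin}, whose noise acts on a Lebesgue null set of times and pauses for periods comparable to the whole past.

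In this paper we characterize exponential stability of~\eqref{sde} for every bounded continuous $A(t)$, when the nonlinear terms are $O(|x|^{1+\gamma})$ and the matrices $G_k$ are uniformly continuous and uniformly irreducible. For constant $G_k$ this only means that they have no common invariant subspace other than $\{0\}$ and $\R^d$. Let $\Phi(b,a)$ be the transition matrix of $\dot x=A(t)x$, and let $S_t$ be the sum of $\log\|\Phi(b,a)\|$ over the resting intervals $(a,b)$ of the clock in $(0,t)$. Then $\limsup S_t/t$ is a constant $\Lambda_\beta(A)$, and we prove the following.
\begin{itemize}
\item For $x_0\neq0$, the solution of~\eqref{lin} satisfies $\log|X(t)|=S_t+O(E_t\log E_t)$ almost surely. Its exponent is therefore $\Lambda_\beta(A)$, whatever $F$ is and however weak the noise is (Theorem~\ref{thmlin}).
\item Equation~\eqref{sde} is exponentially stable in probability if and only if $\Lambda_\beta(A)<0$ (Theorem~\ref{thmmain}). For sufficiency, $f$ and $g_k$ need neither a linearization nor irreducibility (Theorem~\ref{thmsuff}).
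\item We have $\nabla(A)\le\Lambda_\beta(A)\le\Omega(A)$. The exponent is nondecreasing in $\beta$, and its limits at $\beta=0$ and $\beta=1$ are given by deterministic integral tests (Theorem~\ref{thmdet}). These lead to the sharp nonuniformity threshold $t/\log\log t$ (Corollary~\ref{cor} and Example~\ref{ex1}).
\end{itemize}
So the natural drift does decide, but its own stability is not the criterion. When $\Lambda_\beta(A)>0$, the linear equation is not even stochastically stable. For the nonlinear equation with $\Lambda_\beta(A)\ge0$ we exclude exponential decay, and make no claim about slower decay.

Two classical ideas are used. That a perturbation can turn a solution towards the most expanded direction is the basis of Millionshchikov's rotation method and of its stochastic versions~\cite{Mil1,Mil2,Cong,CQ}. Estimating nonlinear terms along a geometric sequence of times comes from the theory of Izobov's exponent~\cite{Izo}. The main new step is Lemma~\ref{key}: the long resting intervals, inside which a Perron effect could develop, can be cut into short ones without changing $\Lambda_\beta(A)$. Two examples close the paper. The first exhibits a transition in $\beta$, and the second shows that irreducibility cannot be weakened for constant $G_k$.

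\section{Time-changed equations and the resting intervals of the clock}

Fix $\beta\in(0,1)$. Let $U$ be a subordinator with $\EE e^{-sU_r}=e^{-rs^\beta}$. Its L\'evy measure is $c_\beta z^{-1-\beta}\dd z$ for a constant $c_\beta>0$. Put $E_t=\inf\{r:U_r>t\}$, and let $B$ be an $m$-dimensional Brownian motion independent of $U$. As in~\cite{Wu1}, we use the filtration $(\mathcal F_{E_t})$, where $(\mathcal F_r)$ is the usual augmentation of the filtration generated by $B$ and the whole path of $U$. We write $\PP^U$ and $\EE^U$ for conditioning on $U$. Under $\PP^U$ the clock is deterministic and $B_{E_t}$ is a Gaussian martingale with independent increments. Vectors carry the Euclidean norm and matrices the operator norm.

\begin{assum}\label{A1}
The functions $\rho,f,g_k:\R_+\times\R_+\times\R^d\to\R^d$ are continuous, vanish at $x=0$, and are Lipschitz in $x$ with constant $K>0$. There are $\gamma\in(0,1]$ and a continuous matrix function $A$ with $\|A(t)\|\le K$ such that
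\[
|\rho(t_1,t_2,x)-A(t_1)x|\le K|x|^{1+\gamma}\qquad\text{for all }t_1,t_2,x.
\]
\end{assum}

A tuple of real $d\times d$ matrices is \emph{irreducible} if its only common invariant subspaces in $\R^d$ are $\{0\}$ and $\R^d$.

\begin{assum}\label{A2}
There are continuous matrix functions $F,G_1,\dots,G_m$ on $\R_+\times\R_+$, of norm at most $K$, such that for all $t_1,t_2,x$
\[
|f(t_1,t_2,x)-F(t_1,t_2)x|\le K|x|^{1+\gamma},\qquad |g_k(t_1,t_2,x)-G_k(t_1,t_2)x|\le K|x|^{1+\gamma}.
\]
The map $G=(G_1,\dots,G_m)$ is uniformly continuous. It is also uniformly irreducible, which means that every tuple in the closure of its range is irreducible.
\end{assum}

Under Assumption~\ref{A1}, equation~\eqref{sde} is a Lipschitz SDE driven by continuous semimartingales. It has a unique solution $X(t)=X(t,x_0)$, and It\^o's formula applies~\cite{Kob,Pro}. Initial values are deterministic throughout.

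Let $\cR$ be the closure of the range of $U$. It is a scale invariant regenerative set of Lebesgue measure zero. Its complement in $\R_+$ is the union of the intervals $(U_{r-},U_r)$, on each of which $E$ is constant. Let $\cI_t$ be the family of connected components of $(0,t)\setminus\cR$. Almost surely, for all $\beta'>\beta$ and $L>0$,
\begin{equation}\label{clock}
E_t=O(t^{\beta'}),\qquad \sum_{(a,b)\in\cI_t}\min(b-a,L)=O(E_t)\qquad(t\to\infty).
\end{equation}
The first bound follows from $\EE E_t=t^\beta/\Gamma(1+\beta)$ and the Borel--Cantelli lemma along $t=2^j$. The second is the strong law of large numbers for the subordinator with jumps $\min(U_r-U_{r-},L)$. We denote by $\widehat U_r$ the sum of the jumps of $U$ of size at most $1$ up to time $r$. It has finite mean and is independent of the larger jumps.

The next three lemmas are known.

\begin{lem}[\cite{Man,FFS,Ber}]\label{cutout}
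Let $\Pi$ be a Poisson process on $(0,\infty)^2$ with intensity $(1-\beta)z^{-2}\dd y\,\dd z$. Then $\R_+\setminus\bigcup_{(y,z)\in\Pi}(y,y+z)$ has the law of $\cR$. Moreover, if $D(y)=\min(\cR\cap[y,\infty))$ with $y>0$, then $1-y/D(y)$ has density $\pi^{-1}\sin(\pi\beta)u^{-\beta}(1-u)^{\beta-1}$ on $(0,1)$.
\end{lem}

\begin{lem}[Harris inequality, {\cite[Chapter 20]{LP}}]\label{harris}
If two events for a Poisson process with $\sigma$-finite intensity are both preserved by the removal of points, then they are nonnegatively correlated.
\end{lem}

\begin{lem}[Carbery--Wright \cite{CW}]\label{cw}
There is an absolute constant $C$ such that every nonzero polynomial $\Xi$ of degree at most $d$ in independent standard Gaussian variables satisfies
\[
\PP\big\{|\Xi|\le\eps(\EE\,\Xi^2)^{1/2}\big\}\le Cd\,\eps^{1/d}\qquad(\eps>0).
\]
\end{lem}

The constant does not depend on the number of variables. By $L^2$ approximation, the bound therefore holds for nonzero sums of multiple Wiener integrals of order at most $d$.

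The last lemma of this section reduces the growth of $X$ to its growth on resting intervals. Recall that $\Phi$ is the transition matrix of $\dot x=A(t)x$, so that $\|\Phi(b,a)^{\pm1}\|\le e^{K|b-a|}$.

\begin{lem}\label{radial}
Let Assumption~\ref{A1} hold and let $x_0\ne0$. Almost surely $X$ never vanishes, and
\begin{equation}\label{rad}
\log|X(t)|=\log|x_0|+\sum_{(a,b)\in\cI_t}\log\frac{|X(b)|}{|X(a)|}+R_t,\qquad |R_t|\le C_0E_t+\zeta,
\end{equation}
where $C_0=C_0(K,m)$ and $\PP\{\zeta>y\}\le2e^{-y}$. If $E$ is constant on $[a,b]$, then $\big|\log(|X(b)|/|X(a)|)\big|\le K(b-a)$ and
\begin{equation}\label{gap}
|X(b)-\Phi(b,a)X(a)|\le\eta(a,b)\,|\Phi(b,a)X(a)|,\qquad \eta(a,b):=K(b-a)e^{3K(b-a)}|X(a)|^\gamma .
\end{equation}
\end{lem}

\begin{proof}
Before $X$ hits zero, It\^o's formula gives
\[
\log|X(t)|=\log|x_0|+\int_0^t\frac{\langle X,\rho\rangle}{|X|^2}\,\dd s+\int_0^t\xi_s\,\dd E_s+M_t .
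\]
Here the first integrand is bounded by $K$, $|\xi_s|\le K+mK^2$, and $M$ is a continuous local martingale with $\langle M\rangle_t\le mK^2E_t$. The right side stays bounded on bounded time intervals, so zero is never hit. Put $\zeta=\sup_t(|M_t|-\frac12\langle M\rangle_t)$. The maximal inequality for the supermartingales $\exp(\pm M-\frac12\langle M\rangle)$ gives the tail bound.

Where $E$ is constant, $X$ solves $\dot x=\rho(t,E_t,x)$. Since $\cR$ is a null set, the first integral equals the sum in~\eqref{rad}. On such an interval $[a,b]$ we have $e^{-K(s-a)}\le|X(s)|/|X(a)|\le e^{K(s-a)}$. Variation of constants then yields
\[
|X(b)-\Phi(b,a)X(a)|\le K(b-a)e^{2K(b-a)}|X(a)|^{1+\gamma}.
\]
Together with $|X(a)|\le e^{K(b-a)}|\Phi(b,a)X(a)|$, this proves~\eqref{gap}.
\end{proof}

\section{Stability of nonautonomous equations driven by a time-changed Brownian motion}

This section first constructs the exponent $\Lambda_\beta(A)$, then proves the stability theorems, and finally estimates the exponent by deterministic quantities. Write
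\[
\chi(X)=\limsup_{t\to\infty}\frac1t\log|X(t)|.
\]

\begin{defn}
The trivial solution is called
\begin{itemize}
\item[1)] stochastically stable if, for each $r>0$, $\PP\{|X(t,x_0)|<r\text{ for all }t\ge0\}\to1$ as $x_0\to0$;
\item[2)] exponentially stable in probability if there is $\lambda<0$ such that, for each $r>0$,
\begin{equation}\label{esp}
\PP\big\{|X(t,x_0)|<re^{\lambda t}\text{ for all }t\ge0\big\}\to1\qquad\text{as }x_0\to0;
\end{equation}
\item[3)] almost surely exponentially stable if $\chi(X)<0$ almost surely for every $x_0\neq0$.
\end{itemize}
\end{defn}

Property 2) implies stochastic asymptotic stability in the sense of~\cite{Wu1}. Properties 2) and 3) together imply its global version.

Put $\phi(a,b)=\log\|\Phi(b,a)\|$ for $a\le b$. This function is $K$-Lipschitz in each variable, and for $a\le b\le c$
\begin{equation}\label{sub}
|\phi(a,b)|\le K(b-a),\qquad 0\le\phi(a,b)+\phi(b,c)-\phi(a,c)\le2K\min(b-a,c-b).
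\end{equation}
For a closed set $Z\subset\R_+$ and $0\le s\le t$, define
\[
S(Z;s,t)=K\,\mathrm{Leb}(Z\cap[s,t])+\sum_{(a,b)}\phi(a,b),
\]
where the sum runs over the components of $(s,t)\setminus Z$. Three properties will be used.
\begin{itemize}
\item[(P1)] $S(Z;s,t)$ is nondecreasing in $Z$.
\item[(P2)] $S(Z;s,t)$ is $K$-Lipschitz in $s$ and in $t$.
\item[(P3)] Adding a point $y$ to $Z$ increases $S(Z;s,t)$ by at most $2K\,\mathrm{dist}(y,Z\cup\{s,t\})$.
\end{itemize}
For (P1), note that $K(t-s)-S(Z;s,t)$ is the sum over the components of $K(b-a)-\phi(a,b)$, which is a nonnegative superadditive function of the interval. Properties (P2) and (P3) follow from~\eqref{sub} and the Lipschitz property of $\phi$.

\begin{defn}
Let $S_t=S(\cR;0,t)=\sum_{(a,b)\in\cI_t}\phi(a,b)$, and set
\begin{equation}\label{Lambda}
\Lambda=\Lambda_\beta(A)=\inf\Big\{\lambda\in\R:\ \int_1^\infty\PP\{S_t>\lambda t\}\,\frac{\dd t}{t}<\infty\Big\}\in[-K,K].
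\end{equation}
\end{defn}

For $q>1$ let $Q_q=\{0\}\cup\{q^j:j\in\mathbb Z\}$ and $S^q_t=S(\cR\cup Q_q;0,t)$. The difference $S_t^q-S_t$ can be of order $t$. The following lemma shows that it nevertheless has no effect on the upper limit.

\begin{lem}\label{key}
Let $q>1$, $\delta>0$ and $\lambda<\Lambda$. Almost surely,
\begin{itemize}
\item[1)] $\limsup_{t\to\infty}S_t/t=\limsup_{t\to\infty}S^q_t/t=\Lambda$;
\item[2)] there are arbitrarily large $T$ such that $S_T>\lambda T$ and every interval in $\cI_T$ has length at most $\delta T$.
\end{itemize}
\end{lem}

\begin{proof}
Define $\Lambda^q$ by~\eqref{Lambda} with $S^q_t$ in place of $S_t$. By (P1), $\Lambda\le\Lambda^q$. If $\lambda'>\Lambda$, then by Fubini's theorem the set $\{t\ge1:S_t>\lambda't\}$ almost surely has finite measure for $\dd t/t$. By (P2) this forces $\limsup S_t/t\le\lambda'$. Hence $\limsup S_t/t\le\Lambda$, and in the same way $\limsup S_t^q/t\le\Lambda^q$. It is therefore enough to prove 2) for every $\lambda<\Lambda^q$, since this gives $\Lambda^q\le\limsup S_t/t$.

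Realize $\cR$ as in Lemma~\ref{cutout}. Call a removed interval $(y,y+z)$ \emph{short} if $z\le y$, and \emph{long} otherwise. The two families are independent. Let $\cR'\supset\cR$ be the set obtained by removing only the short intervals.

Choose $\eps>0$ with $\lambda+4\eps<\Lambda^q$, and $\kappa\in(0,1)$ with $\kappa\le\min(\delta/2,\eps/K)$. Every interval $[\kappa T,T]$ contains at most $n_0=1+\log(1/\kappa)/\log q$ points of $Q_q$. Put $\delta'=\min(\delta/2,\eps/(2Kn_0))$. Choose $p>1$ with $(K+|\lambda+4\eps|)(1-1/p)\le\eps$, let $T_j=p^j$, and consider the events
\begin{align*}
\mathcal A_j&=\{S(\cR'\cup Q_q;\kappa T_j,T_j)>(\lambda+2\eps)T_j\},\\
\mathcal B_j&=\{\text{every component of }(\kappa T_j,T_j)\setminus\cR'\text{ has length at most }\delta'T_j\},\\
\mathcal C_j&=\{\text{no long interval meets }[\kappa T_j,T_j]\}.
\end{align*}

If $T_{j-1}\le t\le T_j$ and $S_t^q>(\lambda+4\eps)t$, then $S^q_{T_j}>(\lambda+3\eps)T_j$ by (P2), and so $\mathcal A_j$ occurs by (P1) and (P2). Since $\lambda+4\eps<\Lambda^q$, it follows that $\sum_j\PP(\mathcal A_j)=\infty$.

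Divide $[\kappa T_j,T_j]$ into a fixed number of equal intervals of length at most $\delta'T_j/2$. The set $\cR$ meets each of them with a positive probability, which by scaling does not depend on $j$. Lemma~\ref{harris} gives $\PP(\mathcal B_j)\ge c>0$. Both $\mathcal A_j$ and $\mathcal B_j$ are preserved by the removal of points from $\Pi$, so the same lemma gives
\[
\sum_j\PP(\mathcal A_j\cap\mathcal B_j)\ge c\sum_j\PP(\mathcal A_j)=\infty .
\]
The event $\mathcal A_j\cap\mathcal B_j$ depends only on short intervals with $y\in[\kappa T_j/2,T_j]$. If $l$ is an integer with $p^l>2/\kappa$, these events are independent along each residue class modulo $l$. The series diverges along one class. Hence the set $J$ of indices for which $\mathcal A_j\cap\mathcal B_j$ occurs is almost surely infinite.

The expected number of long intervals that meet $[\kappa T,T]$ is
\[
(1-\beta)\int_0^T\frac{\dd y}{\max(y,\kappa T-y)}\le\frac2\kappa .
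\]
Thus $\PP(\mathcal C_j)\ge e^{-2/\kappa}$. For a deterministic infinite set $J_0$, the event that $\mathcal C_j$ occurs for infinitely many $j\in J_0$ has probability at least $e^{-2/\kappa}$, by Fatou's lemma. For each $n$, the union of the removed intervals with $y\le n$ is almost surely bounded, so this event does not depend on those intervals. By Kolmogorov's zero-one law its probability is one. Since $J$ is independent of the long intervals, $\mathcal A_j\cap\mathcal B_j\cap\mathcal C_j$ occurs infinitely often almost surely.

On this event, with $T=T_j$, the sets $\cR$ and $\cR'$ agree on $[\kappa T,T]$. Every interval in $\cI_T$ then has length at most $(\kappa+\delta')T\le\delta T$. By (P2) and (P3),
\[
S_T\ge S(\cR'\cup Q_q;\kappa T,T)-2Kn_0\delta'T-K\kappa T>\lambda T. \qedhere
\]
\end{proof}

The first theorem places no condition on $f$ and $g_k$ beyond Assumption~\ref{A1}.

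\begin{thm}\label{thmsuff}
Let Assumption~\ref{A1} hold.
\begin{itemize}
\item[1)] If $\Lambda_\beta(A)<0$, then the trivial solution of~\eqref{sde} is exponentially stable in probability, and~\eqref{esp} holds for every $\lambda\in(\Lambda_\beta(A),0)$.
\item[2)] For each $x_0\ne0$, we have $\chi(X)\le\Lambda_\beta(A)$ almost surely on the event $\{\chi(X)<0\}$. If $\rho(t_1,t_2,x)=A(t_1)x$, this inequality holds almost surely.
\end{itemize}
\end{thm}

\begin{proof}
Fix $\lambda<0$ and $r>0$, and choose $q>1$ with $3K(q-1)\le\gamma|\lambda|/2$. Suppose that $|X(s)|\le re^{\lambda s}$ for all $s\le t$. Each component $(a,b)$ of $(0,t)\setminus(\cR\cup Q_q)$ satisfies $b\le qa$, and therefore
\[
\eta(a,b)\le Kr^\gamma(b-a)e^{\gamma\lambda a/2}\le Kr^\gamma\int_a^be^{\gamma\lambda s/(2q)}\,\dd s .
\]
By~\eqref{gap}, $\log(|X(b)|/|X(a)|)\le\phi(a,b)+\eta(a,b)$. The sum in~\eqref{rad} is unchanged when its intervals are cut at the points of $Q_q$. Hence
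\begin{equation}\label{boot}
\log|X(t)|\le\log|x_0|+S^q_t+C_0E_t+\zeta+C_1,\qquad C_1=\frac{2qKr^\gamma}{\gamma|\lambda|}.
\end{equation}

Let $\Lambda<\lambda<0$. By Lemma~\ref{key} and~\eqref{clock}, the random variable $W=\sup_{t\ge0}(S_t^q+C_0E_t-\lambda t)$ is finite. It does not depend on $x_0$. If $0<|x_0|<r$ and $|X(t)|$ ever reaches $re^{\lambda t}$, then~\eqref{boot} at the first such time gives
\[
W+\zeta\ge\log(r/|x_0|)-C_1 .
\]
The tail bound for $\zeta$ is uniform in $x_0$, so the probability of this event tends to zero as $x_0\to0$. This proves 1).

On $\{\chi(X)<0\}$ there are a rational $\lambda<0$ and an integer $r$ with $|X(s)|\le re^{\lambda s}$ for all $s$. Then~\eqref{boot} holds for all $t$, and Lemma~\ref{key} gives $\chi(X)\le\Lambda$. If $\rho=A(t_1)x$, the sum in~\eqref{rad} is at most $S_t$, which gives the last assertion.
\end{proof}

For the lower bound we must show that, when a resting interval begins, the solution is not almost orthogonal to the direction that will be expanded most. This is where irreducibility enters.

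\begin{lem}\label{small}
Under Assumptions~\ref{A1} and~\ref{A2} there are $h_0\in(0,1)$ and $C$, depending only on the coefficients, with the following property. Fix a path of the clock, a unit vector $v$, and times $s<a$ with $a-s\le h_0$ and $h:=E_a-E_s\in(0,h_0]$. Let $X$ solve~\eqref{sde} on $[s,a]$ with $X(s)=x\ne0$. If $|x|^{2\gamma}\le h^d$, or if the equation is~\eqref{lin}, then
\[
\PP^U\big\{|\langle v,X(a)\rangle|\le h^{d/2}|X(a)|\big\}\le Ch^{1/(4d)} .
\]
\end{lem}

\begin{proof}
For an irreducible tuple $G$ and a unit vector $u$, the spaces $V_0=\R u$, $V_{n+1}=V_n+\sum_kG_kV_n$ increase strictly until they fill $\R^d$. So $V_{d-1}=\R^d$. By compactness there is $c_0>0$ such that
\begin{equation}\label{word}
\max_{0\le n\le d-1}\ \max_{k_1,\dots,k_n}|\langle v,G_{k_n}\cdots G_{k_1}u\rangle|\ge c_0
\end{equation}
for all unit vectors $u,v$ and all values $G=G(t_1,t_2)$.

Put $u=x/|x|$, and let $Y$ solve~\eqref{lin} on $[s,a]$ with $Y(s)=u$. The measure $\dd t+\dd E_t$ gives mass at most $2$ to $[s,a]$. It\^o's formula and Gronwall's inequality therefore give $\EE^U|Y(t)|^2\le C$ and $\EE^U|X(t)|^4\le C|x|^4$ on $[s,a]$. The same argument, applied to $X/|x|-Y$ with the bounds on the nonlinear terms, gives
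\begin{equation}\label{approx}
\EE^U\big|X(a)/|x|-Y(a)\big|^2\le C|x|^{2\gamma}.
\end{equation}
The left side vanishes for the linear equation. In both cases it is at most $Ch^d$.

Let $\Psi$ be the deterministic solution of $\dd\Psi_t=A(t)\Psi_t\,\dd t+F(t,E_t)\Psi_t\,\dd E_t$ with $\Psi_s=I$. Then $\|\Psi_t^{\pm1}-I\|\le e^{2Kh_0}-1$ on $[s,a]$. The process $\widetilde Y=\Psi^{-1}Y$ satisfies
\[
\widetilde Y(t)=u+\sum_k\int_s^t\widetilde G_k(r)\widetilde Y(r)\,\dd B^k_{E_r},\qquad \widetilde G_k(r)=\Psi_r^{-1}G_k(r,E_r)\Psi_r .
\]
Iterate this identity $d$ times. The remainder is a $d$-fold stochastic integral, whose second moment is at most $Ch^d$. With~\eqref{approx} we obtain
\[
\langle v,X(a)\rangle/|x|=\Xi+\Theta,\qquad \Xi=\sum_{n=0}^{d-1}I_n,\qquad \EE^U\Theta^2\le Ch^d,
\]
where $I_0=\langle v,\Psi_au\rangle$ and
\[
I_n=\sum_{k_1,\dots,k_n}\int_{s<r_1<\dots<r_n<a}\big\langle v,\Psi_a\widetilde G_{k_n}(r_n)\cdots\widetilde G_{k_1}(r_1)u\big\rangle\,\dd B^{k_1}_{E_{r_1}}\cdots\dd B^{k_n}_{E_{r_n}} .
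\]
Under $\PP^U$ the terms of $I_n$ are multiple Wiener integrals of order $n$. Terms belonging to different words $(k_1,\dots,k_n)$, of equal or different lengths, are orthogonal.

By the uniform continuity of $G$, we can choose $h_0$ so small that every kernel differs by at most $c_0/2$ from $\langle v,G_{k_n}\cdots G_{k_1}u\rangle$, with $G=G(s,E_s)$. The simplex of integration has mass $h^n/n!$ for $\dd E_{r_1}\cdots\dd E_{r_n}$. Hence~\eqref{word} gives
\[
\EE^U\Xi^2\ge\frac{c_0^2\,h^{d-1}}{4(d-1)!}.
\]
If $|\langle v,X(a)\rangle|\le h^{d/2}|X(a)|$, then at least one of the inequalities
\[
|X(a)|>h^{-1/4}|x|,\qquad |\Theta|>h^{d/2-1/4},\qquad |\Xi|\le2h^{d/2-1/4}
\]
holds. The first two have probability at most $Ch^{1/2}$ by Chebyshev's inequality. The third has probability at most $Ch^{1/(4d)}$ by Lemma~\ref{cw}.
\end{proof}

For $b\ge a$, define the loss
\[
\Delta(a,b)=\phi(a,b)-\log\frac{|\Phi(b,a)X(a)|}{|X(a)|}.
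\]
It lies in $[0,2K(b-a)]$ and is $2K$-Lipschitz in $b$.

\begin{lem}\label{loss}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $x_0\ne0$. Then
\[
\sum_{(a,b)\in\cI_t}\Delta(a,b)=O(E_t\log E_t)\qquad(t\to\infty)
\]
almost surely on $\{\chi(X)<0\}$. For equation~\eqref{lin} this holds almost surely.
\end{lem}

\begin{proof}
Let $\sigma_1<\sigma_2<\cdots$ be the times of the jumps of $U$ larger than $1$. They form a Poisson process independent of $\widehat U$. Put
\[
a_n=U_{\sigma_n-},\qquad b_n=U_{\sigma_n},\qquad h_n=n^{-4d(2+2/\beta)},\qquad s_n=U_{(\sigma_n-h_n)^+}.
\]
The event $b_n-a_n>n^{2/\beta}$ has probability $n^{-2}$. The events $\sigma_n-\sigma_{n-1}\le h_n$ and $\widehat U_{\sigma_n}-\widehat U_{(\sigma_n-h_n)^+}>h_0$ have probability $O(h_n)$, the latter by Markov's inequality. So almost surely, for all large $n$,
\[
b_n-a_n\le n^{2/\beta},\qquad a_n-s_n\le h_0,\qquad E_{a_n}-E_{s_n}=h_n\le h_0,\qquad s_n\ge b_{n-1}\ge n-1 .
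\]
Fix a path of the clock with these properties.

If $v$ is a right singular unit vector of $\Phi(b,a)$ for its largest singular value, then $|\Phi(b,a)x|\ge\|\Phi(b,a)\|\,|\langle v,x\rangle|$. Thus $|\langle v,X(a)\rangle|\le e^{-\Delta(a,b)}|X(a)|$. Apply the Markov property under $\PP^U$ at time $s_n$, and Lemma~\ref{small} with these vectors for $a=a_n$ and $b=a_n+i$, where $i$ is an integer with $1\le i\le n^{2/\beta}$. For large $n$,
\[
\PP^U\Big\{\max_i\Delta(a_n,a_n+i)>\frac d2\log\frac1{h_n},\ \ |X(s_n)|^{2\gamma}\le h_n^d\Big\}\le Cn^{2/\beta}h_n^{1/(4d)}=Cn^{-2}.
\]
For~\eqref{lin} the condition on $X(s_n)$ can be omitted. On $\{\chi(X)<0\}$ it holds for all large $n$, because $s_n\ge n-1$. In both cases, the Borel--Cantelli lemma and the Lipschitz property of $\Delta$ give
\[
\sup_{a_n\le b\le b_n}\Delta(a_n,b)=O(\log n).
\]
Only $O(E_t)$ indices $n$ satisfy $\sigma_n\le E_t$, so the corresponding intervals contribute $O(E_t\log E_t)$. The other intervals of $\cI_t$ have length at most $1$ and contribute $O(E_t)$ by~\eqref{clock}.
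\end{proof}

\begin{thm}\label{thmlin}
Let $A$ and $F$ be bounded and continuous, and let $G$ be bounded, uniformly continuous and uniformly irreducible. For every $x_0\ne0$, the solution of~\eqref{lin} almost surely satisfies
\begin{equation}\label{formula}
\log|X(t)|=\sum_{(a,b)\in\cI_t}\log\|\Phi(b,a)\|+O(E_t\log E_t)\qquad(t\to\infty)
\end{equation}
and $\chi(X)=\Lambda_\beta(A)$. If $\Lambda_\beta(A)<0$, the trivial solution is globally stochastically asymptotically stable. If $\Lambda_\beta(A)>0$, then $X$ is almost surely unbounded, and the trivial solution is not stochastically stable.
\end{thm}

\begin{proof}
Here $X(b)=\Phi(b,a)X(a)$ for $(a,b)\in\cI_t$, so the sum in~\eqref{rad} equals $S_t-\sum\Delta(a,b)$. Lemma~\ref{loss} gives~\eqref{formula}. The error term is $o(t)$ by~\eqref{clock}, so $\chi(X)=\Lambda$ by Lemma~\ref{key}. The remaining assertions follow from this and Theorem~\ref{thmsuff}.
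\end{proof}

\begin{remark}
The proof of~\eqref{formula} is carried out for a fixed path of the clock, outside a null set that does not depend on $A$. The formula therefore also holds for a bounded continuous drift matrix $A(t,E_t)$, with $\Phi$ its transition matrix. This covers the multidimensional version of the linear equation in~\cite[Example 4.1]{Wu1}, for continuous coefficients and $G$ as above. Our results on $\Lambda_\beta(A)$ require $A$ to depend on $t$ alone.
\end{remark}

The main theorem combines the two bounds.

\begin{thm}\label{thmmain}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every $x_0\ne0$, the solution of~\eqref{sde} satisfies
\begin{equation}\label{exact}
\chi(X)=\Lambda_\beta(A)\qquad\text{almost surely on }\{\chi(X)<0\}.
\end{equation}
Moreover, the following statements are equivalent:
\begin{itemize}
\item[1)] $\Lambda_\beta(A)<0$;
\item[2)] the trivial solution of the linearized equation~\eqref{lin} is almost surely exponentially stable;
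\item[3)] the trivial solution of~\eqref{sde} is exponentially stable in probability;
\item[4)] for at least one $x_0\ne0$, the solution of~\eqref{sde} satisfies $\PP\{\chi(X)<0\}>0$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem~\ref{thmsuff}, only the inequality $\chi(X)\ge\Lambda$ in~\eqref{exact} has to be proved. Fix an outcome with $\chi(X)<0$ for which~\eqref{clock} and Lemmas~\ref{radial} and~\ref{loss} hold, and for which part 2) of Lemma~\ref{key} holds for all rational $\lambda<\Lambda$ and $\delta>0$. Take $\eps>0$ with $\chi(X)<-\eps$, a rational $\lambda<\Lambda$, and $\kappa\in(0,1)$. Choose a rational $\delta\in(0,\kappa)$ with $3K\delta<\gamma\eps\kappa$. Let $T\to\infty$ along the times given by Lemma~\ref{key}.

If $(a,b)\in\cI_T$ and $a\ge\kappa T$, then for large $T$
\[
\eta(a,b)\le K(b-a)e^{-(\gamma\eps\kappa-3K\delta)T}.
\]
The sum of these errors tends to zero. In particular each is eventually at most $1/2$, and then~\eqref{gap} gives
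\[
\log\frac{|X(b)|}{|X(a)|}\ge\phi(a,b)-\Delta(a,b)-2\eta(a,b).
\]
The intervals of $\cI_T$ with $a<\kappa T$ have total length at most $(\kappa+\delta)T\le2\kappa T$. On each of them, $\log(|X(b)|/|X(a)|)\ge\phi(a,b)-2K(b-a)$. Inserting both bounds in~\eqref{rad}, and using Lemma~\ref{loss} and~\eqref{clock}, we get
\[
\log|X(T)|\ge S_T-4K\kappa T-o(T)\ge(\lambda-4K\kappa)T-o(T).
\]
Thus $\chi(X)\ge\lambda-4K\kappa$. Letting $\kappa\downarrow0$ and $\lambda\uparrow\Lambda$ proves~\eqref{exact}.

Statements 1) and 2) are equivalent by Theorem~\ref{thmlin}. Theorem~\ref{thmsuff} shows that 1) implies 3), and 3) clearly implies 4). Finally, 4) implies 1) by~\eqref{exact}.
\end{proof}

It remains to relate $\Lambda_\beta(A)$ to deterministic quantities. The Lyapunov, exponential and central exponents of $A$ are
\begin{gather*}
\chi(A)=\limsup_{t\to\infty}\frac{\phi(0,t)}t,\qquad
\nabla(A)=\lim_{q\downarrow1}\limsup_{n\to\infty}\frac1{q^n}\sum_{i=1}^n\phi(q^{i-1},q^i),\\
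\Omega(A)=\inf_{L>0}\limsup_{n\to\infty}\frac1{nL}\sum_{i=1}^n\phi((i-1)L,iL).
\end{gather*}
They satisfy $\chi(A)\le\nabla(A)\le\Omega(A)$; see~\cite{Izo}. We also count the pieces that are needed to reach a given growth rate:
\[
N(t,\lambda)=\min\Big\{n\ge1:\ \sum_{i=1}^n\phi(t_{i-1},t_i)>\lambda t\ \text{ for some }0=t_0<\dots<t_n=t\Big\},
\]
with $\min\emptyset=\infty$. The next lemma shows that each piece costs the clock a constant factor in probability.

\begin{lem}\label{count}
For $\eps>0$ put
\[
c_+=\log\frac{\pi(1-\beta)}{\sin\pi\beta}+(1-\beta)\log\Big(1+\frac{2K}\eps\Big).
\]
There are positive constants $c_-$ and $C$, depending only on $\beta$, $\eps$ and $K$, such that for all $t>0$ and $\lambda\in\R$
\[
e^{-c_+N(t,\lambda+\eps)}\le\PP\{S_t>\lambda t\}\le Ce^{-c_-N(t,\lambda-\eps)}.
\]
For fixed $\eps$ and $K$, we have $c_+\to0$ as $\beta\uparrow1$, and $c_-\to\infty$ as $\beta\downarrow0$.
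\end{lem}

\begin{proof}
For the lower bound, suppose that $n=N(t,\lambda+\eps)$ is finite. Take a corresponding partition and put $\ell=\eps t/(2Kn)$. If $D(t_i)\le t_i+\ell$ for $1\le i\le n$, then $S_t>\lambda t$ by (P1) and (P3). By Lemma~\ref{cutout},
\[
\PP\{D(y)\le y+\ell\}\ge k_\beta(1+y/\ell)^{\beta-1},\qquad k_\beta=\frac{\sin\pi\beta}{\pi(1-\beta)}<1 .
\]
Suppose that the first $i-1$ requirements hold. If $D(t_{i-1})\ge t_i$, the $i$th holds automatically. Otherwise, use the regenerative property at $D(t_{i-1})$ and the last bound with $y=t_i-D(t_{i-1})\le t_i-t_{i-1}$. By the inequality of arithmetic and geometric means,
\[
\PP\{S_t>\lambda t\}\ge\prod_{i=1}^nk_\beta\Big(1+\frac{t_i-t_{i-1}}\ell\Big)^{\beta-1}\ge k_\beta^n\Big(1+\frac{2K}\eps\Big)^{(\beta-1)n}=e^{-c_+n}.
\]

For the upper bound, let $N=N(t,\lambda-\eps)$, and let $n\ge1$ be an integer with $2n\le N$. Fewer than $n$ intervals of $\cI_t$ are longer than $t/n$. Their endpoints cut $[0,t]$ into fewer than $N$ pieces, so the sum of $\phi$ over these pieces is at most $(\lambda-\eps)t$. If $W$ is the total length of the other intervals of $\cI_t$, then~\eqref{sub} gives $S_t\le(\lambda-\eps)t+2KW$. Hence
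\[
\PP\{S_t>\lambda t\}\le\PP\{W/t>\eps/(2K)\}.
\]
By scaling, the right side can be computed with $t=n$. Fix $L\ge1$, and let $\sigma$ be the time of the $\lceil n/L\rceil$th jump of $U$ larger than $L$. Then $U_\sigma>n$, so $W\le1+\widehat U_\sigma$, where the $1$ accounts for the last, incomplete interval. The time $\sigma$ is independent of $\widehat U$, and is a sum of $\lceil n/L\rceil$ independent exponential variables with rate $c_\beta/(\beta L^\beta)$. Define $\theta>0$ by $e^\theta=1+(1-\beta)/(2\beta L^\beta)$. By convexity,
\[
\log\EE e^{\theta\widehat U_1}=c_\beta\int_0^1(e^{\theta z}-1)z^{-1-\beta}\dd z\le\frac{c_\beta(e^\theta-1)}{1-\beta}=\frac{c_\beta}{2\beta L^\beta}.
\]
Therefore $\EE e^{\theta\widehat U_\sigma}\le2^{\lceil n/L\rceil}$, and Markov's inequality gives
\[
\PP\{S_t>\lambda t\}\le2e^\theta e^{-2c_-n},\qquad 2c_-:=\frac{\theta\eps}{2K}-\frac{\log2}L .
\]
For fixed $\beta$, $\theta$ is of order $L^{-\beta}$ as $L\to\infty$, so $c_->0$ for large $L$. For small $\beta$ we take $L=1$, and then $c_-\to\infty$ as $\beta\downarrow0$. If $2\le N<\infty$, take $n=\lfloor N/2\rfloor$ and $C=2e^{\theta+c_-}$. If $N=\infty$, let $n\to\infty$. If $N=1$, the bound is trivial.
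\end{proof}

For $c>0$, define
\[
\Gamma_c(A)=\inf\Big\{\lambda\in\R:\ \int_1^\infty e^{-cN(t,\lambda)}\,\frac{\dd t}t<\infty\Big\}.
\]
This number lies in $[-K,K]$, is nonincreasing in $c$, and depends only on the norms $\|\Phi(b,a)\|$.

\begin{thm}\label{thmdet}
For every bounded continuous $A$, the function $\beta\mapsto\Lambda_\beta(A)$ is nondecreasing, and
\begin{gather}
\nabla(A)\le\Lambda_\beta(A)\le\Omega(A),\label{sandwich}\\
\lim_{\beta\downarrow0}\Lambda_\beta(A)=\lim_{c\to\infty}\Gamma_c(A),\qquad
\lim_{\beta\uparrow1}\Lambda_\beta(A)=\lim_{c\downarrow0}\Gamma_c(A).\label{ends}
\end{gather}
\end{thm}

\begin{proof}
The intensity in Lemma~\ref{cutout} decreases with $\beta$. The sets $\cR$ can therefore be coupled so that they increase with $\beta$, and monotonicity follows from (P1).

Since $S_t^q\ge S(Q_q;0,t)$, Lemma~\ref{key} gives $\nabla(A)\le\Lambda$. Now let $t=nL$. The cells $[(i-1)L,iL]$, $1\le i\le n$, that meet $\cR$ have total length at most $\sum_{\cI_t}\min(b-a,2L)$, which is $o(t)$ by~\eqref{clock}. By (P1) and~\eqref{sub},
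\[
S_t\le S(\cR\cup L\mathbb N;0,t)\le\sum_{i=1}^n\phi((i-1)L,iL)+o(t).
\]
With (P2) and Lemma~\ref{key}, this proves $\Lambda\le\Omega(A)$.

Finally, Lemma~\ref{count} and~\eqref{Lambda} give
\begin{equation}\label{two}
\Gamma_{c_+}(A)-\eps\le\Lambda_\beta(A)\le\Gamma_{c_-}(A)+\eps .
\end{equation}
As $\eps$ is arbitrary, $\Lambda_\beta(A)$ lies between the two limits of $\Gamma_c(A)$. Letting first $\beta\downarrow0$ or $\beta\uparrow1$ in~\eqref{two}, and then $\eps\downarrow0$, proves~\eqref{ends}.
\end{proof}

\begin{corr}\label{cor}
Let Assumption~\ref{A1} hold. Suppose that
\begin{equation}\label{nonunif}
\|\Phi(b,a)\|\le\exp\big(-\mu(b-a)+w(b)\big)\qquad(0\le a\le b),
\end{equation}
where $\mu>0$, $w$ is nondecreasing, and $w(t)=o(t/\log\log t)$. Then $\Lambda_\beta(A)\le-\mu$ for every $\beta$, and the trivial solution of~\eqref{sde} is exponentially stable in probability.
\end{corr}

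\begin{proof}
We may assume $w>0$. For a partition of $[0,t]$ into $n$ pieces, the sum of $\phi$ is at most $-\mu t+nw(t)$. So $N(t,-\mu+\eps)\ge\eps t/w(t)$, and for any $c,\eps>0$ we have $e^{-cN(t,-\mu+\eps)}\le(\log t)^{-2}$ for large $t$. Hence $\Gamma_c(A)\le-\mu$ for all $c$. Apply Theorems~\ref{thmdet} and~\ref{thmsuff}.
\end{proof}

\section{Examples}

The first example shows that Corollary~\ref{cor} is sharp, that both inequalities in~\eqref{sandwich} can be strict, and that stability can depend on $\beta$. The second concerns reducible noise.

\begin{exam}\label{ex1}
Let $\nu,\alpha>0$. Put $\vartheta(t)=\nu\log t\,(\log\log t)^\alpha$ for $t\ge16$, and $\vartheta(t)=\vartheta(16)$ for $t<16$. For $0<\mu<2/\pi$, $\sigma\ne0$ and any constant matrix $F$, consider
\begin{equation}\label{exeq}
\dd X=\begin{pmatrix}-\mu+\cos\vartheta(t)&0\\0&-\mu-\cos\vartheta(t)\end{pmatrix}X\,\dd t+FX\,\dd E_t+\sigma\begin{pmatrix}0&-1\\1&0\end{pmatrix}X\,\dd B_{E_t}.
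\end{equation}
The noise matrix has no real eigenvector, so Theorem~\ref{thmlin} applies. With $H(t)=\int_0^t\cos\vartheta(s)\,\dd s$,
\[
\phi(a,b)=-\mu(b-a)+|H(b)-H(a)| .
\]
Hence $\omega(\beta):=\Lambda_\beta(A)+\mu$ is nonnegative and does not depend on $\mu$.

Put $n(t)=\nu(\log\log t)^\alpha$. The derivative $\vartheta'(t)\sim n(t)/t$ is eventually decreasing. The functions $\cos$ and $|\cos|-2/\pi$ have bounded primitives, so the second mean value theorem gives, for large $t$,
\begin{equation}\label{osc}
w(t):=\max_{a,b\le t}|H(b)-H(a)|\le\frac{3t}{n(t)},\qquad \int_0^t|\cos\vartheta(s)|\,\dd s=\frac{2t}\pi+o(t).
\end{equation}
In particular $H(t)=o(t)$. So the diagonal system $\dot x=A(t)x$ is Lyapunov regular, with both exponents equal to $-\mu$. Also $\nabla(A)=-\mu$, $\Omega(A)\le-\mu+2/\pi$, and~\eqref{nonunif} holds.

Let $0<\kappa<1$ and $0<y<2\kappa/\pi$. For large $t$,
\begin{equation}\label{Nex}
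\frac y3\,n(t)\le N(t,-\mu+y)\le n(t)\log\frac1{1-\kappa}.
\end{equation}
The lower bound follows from the estimate for $w$. For the upper bound, cut $[0,t]$ at $(1-\kappa)t$ and at all later zeros of $\cos\vartheta$. This gives at most $3+(\vartheta(t)-\vartheta((1-\kappa)t))/\pi$ pieces, and by~\eqref{osc} the sum of $\phi$ over them is at least $(-\mu+2\kappa/\pi-o(1))t$.

The integral $\int^\infty\exp(-c(\log\log t)^\alpha)\,\dd t/t$ converges exactly when $\alpha>1$, or $\alpha=1$ and $c>1$. Thus~\eqref{Nex} and Theorem~\ref{thmdet} give three regimes, none of which depends on $F$ or $\sigma$.
\begin{itemize}
\item[1)] If $\alpha>1$, then $\omega\equiv0$. The trivial solution of~\eqref{exeq} is globally stochastically asymptotically stable for every $\beta$.
\item[2)] If $\alpha<1$, then $\omega\equiv2/\pi$. For every $\beta$ and every $x_0\neq0$, the solution is almost surely unbounded.
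\item[3)] If $\alpha=1$, then $\omega(0+)=0$ and $\omega(1-)=2/\pi$. So there are $0<\beta_-\le\beta_+<1$ such that the stability in 1) holds for $\beta<\beta_-$ and the unboundedness in 2) holds for $\beta>\beta_+$. Since $\omega$ is monotone, one can take $\beta_-=\beta_+$ for all but countably many $\mu$.
\end{itemize}

In case 3), $\omega(\beta)>0$ for all $\beta$ and $\nu$. To see this, apply Lemma~\ref{count} with $\eps=\kappa/4$, and~\eqref{Nex} with $y=\kappa/2$. For large $t$,
\[
\PP\{S_t>(-\mu+\kappa/4)t\}\ge(\log t)^{-\nu c_+\log(1/(1-\kappa))}.
\]
As $\kappa\downarrow0$ we have $c_+=O(\log(1/\kappa))$, so the exponent tends to zero. The integral in~\eqref{Lambda} therefore diverges for small $\kappa$, and $\omega(\beta)\ge\kappa/4$. Also $\Omega(A)=-\mu+2/\pi$, by~\eqref{sandwich} and $\omega(1-)=2/\pi$. Hence $\nabla(A)<\Lambda_\beta(A)<\Omega(A)$ for small $\beta$.

Given $\beta$ and $\eps>0$, take $\alpha=1$, $\nu=3/\eps$ and $0<\mu<\omega(\beta)$. Then~\eqref{nonunif} holds with $w(t)\le\eps t/\log\log t$ for large $t$, but the trivial solution is not stochastically stable. So the order in Corollary~\ref{cor} cannot be improved for any $\beta$.

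Finally, $F$ may be a large negative multiple of $I$. Then the ordinary equation $\dot x=A(t)x$ and the classical It\^o equation formed from the other two terms of~\eqref{exeq} are both exponentially stable, while in case 2) their combination is unstable. The transfer of stability by duality in~\cite[Corollary 3.1]{Wu1} therefore does not extend to planar equations with a stable, Lyapunov regular natural drift.
\end{exam}

\begin{exam}\label{ex2}
Let $G_1,\dots,G_m$ be any constant matrices with a common invariant subspace other than $\{0\}$ and $\R^d$. Let $P$ be the orthogonal projection onto it, and $P^\perp=I-P$. Take $\vartheta,H,w,\mu$ from Example~\ref{ex1} with $\alpha<1$, and consider~\eqref{lin} with
\[
A(t)=-\mu I+\cos\vartheta(t)\,(P-P^\perp),\qquad F=0 .
\]
The function $\phi$ is the same as before, so $\Lambda_\beta(A)=2/\pi-\mu>0$. Put
\[
Y=e^{\mu t-H(t)-2w(t)}PX,\qquad Z=e^{\mu t+H(t)}P^\perp X .
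\]
Since $P^\perp G_kP=0$,
\[
\dd Y=-2Y\,\dd w(t)+\sum_k\big(G_kY+e^{-2H(t)-2w(t)}PG_kZ\big)\dd B^k_{E_t},\qquad \dd Z=\sum_kP^\perp G_kZ\,\dd B^k_{E_t}.
\]
Here $w$ is continuous and nondecreasing, and $|H|\le w$. So the $\dd w$ term does not increase $|Y+Z|$, and the noise coefficients are bounded. The computation in Lemma~\ref{radial} bounds $\log|Y+Z|$ above by $O(E_t)$. Since $w(t)=o(t)$, it follows that $\chi(X)\le-\mu<0$ almost surely.

Thus, for constant noise matrices, the equivalence in Theorem~\ref{thmmain} holds for all bounded continuous $A$ if and only if $(G_1,\dots,G_m)$ is irreducible.
\end{exam}

\end{document}
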